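\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\newcommand{\ess}{\spec_{\rm ess}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{Validated eigenvalue counts for the buckling problem\\
of a polyhedral body with piecewise constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The buckling pencil $K-\lambda K_G$ of an elastic solid discretizes an
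operator that is not compact. This leaves two questions open after an
eigensolver has been validated by an inertia count: (1) whether the mesh has
missed a part of the spectrum of the body, and (2) whether the computed
eigenvalues are spurious. We answer both for Lipschitz polyhedra in $\R^d$
with piecewise constant coefficients. The prestress may be indefinite. The
body may be free, provided that the geometric stiffness is non-singular on the
rigid motions modulo the common nullspace. In the variable $1/\lambda$, if an
interval carries spectrum of total multiplicity at least $k$, then linear
elements on an explicit graded mesh with $O(J^{3d})$ unknowns, $J\ge Ck$, have
at least $k$ eigenvalues within $Ck/J$ of it. No spectral gap is assumed, and
the interval may meet the essential spectrum. On quasi-uniform meshes of size
$h$ the corresponding distance is $Ck/|\log h|$, and this order is sharp. A
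second inertia count removes the spurious eigenvalues. As a result, the whole
spectrum of a fixed body can be computed with a guaranteed Hausdorff error
$\eps$ in a number of arithmetic operations polynomial in $1/\eps$. The same
holds for the Cosserat spectrum and for sign-changing transmission problems on
polyhedra.

\medskip
{\bf Keywords:} Buckling analysis, singular pencil, inertia, essential
spectrum, spectral pollution, graded mesh

{\bf Mathematics Subject Classifications:} 65N25, 65F15, 47A10, 74G60
\end{abstract}

\section{Introduction}

The linear buckling loads $\lambda$ of an elastic body $\Omega\subset\R^d$
are defined by the problem
\begin{equation}\label{eq:prob}
a(u,v)=\lambda\,g(u,v)\quad\mbox{for all displacements }v,
\end{equation}
where $a(u,v)=\int_\Omega \mathsf C\,e(u):e(v)$ is the elastic energy, $e(u)$
is the symmetric gradient, and
$g(u,v)=-\int_\Omega(\nabla u\,\mathsf S):\nabla v$ is the work of the
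prestress $\mathsf S$. Finite elements turn \eqref{eq:prob} into a pencil
$K-\lambda K_G$ with $K$ semi-definite and $K_G$ indefinite. For a free body
the pencil is singular. Lin, Xie, Grimes and Bai \cite{LXGB} extended the
shift-invert Lanczos method to this case, and validated its output by an
inertia formula for the number of eigenvalues in an interval. Their count
concerns the matrices, while the purpose of the computation is to exclude
buckling of the body. Our aims are (i) to determine what such a count proves
about \eqref{eq:prob}, and (ii) to compute the spectrum of \eqref{eq:prob}
with a guaranteed error.

When the right-hand form is of lower order, as in vibration analysis, the
solution operator is compact and guaranteed bounds are available; see
\cite{CG}, and \cite{CF} for problems with a G\aa rding inequality. In
\eqref{eq:prob} both forms are quadratic in the gradient. The solution
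operator $T$, whose spectral variable is $\mu=1/\lambda$, has an essential
spectrum generated by the interior, faces, edges and corners of the body. Two
difficulties follow.
\begin{enumerate}
\item The discrete operators do not converge to $T$ in norm. A mode may live
on a scale far below the mesh size, so an interval without discrete
eigenvalues need not be free of spectrum.
\item Discrete eigenvalues may accumulate at points outside the spectrum
of $T$.
\end{enumerate}

Dauge and Suri \cite{DS} studied this non-compact buckling operator. They
showed that there is no pollution outside its essential numerical range, and
estimated that range for thin bodies. Residual methods \cite{DP,CRH} certify
the presence of spectrum for general self-adjoint operators, but its absence
cannot be certified from finitely many matrix entries \cite{CRH}. Two-sided
control of a whole spectrum has been obtained for band matrices and lattice
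operators with finitely many local patterns, by Chandler-Wilde, Chonchaiya and
Lindner \cite{CCL} and by Hege, Moscolari and Teufel \cite{HMT}. For pencils
of the type \eqref{eq:prob} on domains with corners, the closest results
concern one spectral value, the inf-sup constant of the divergence. Gallistl
\cite{Gal} obtained convergent upper bounds, with rates when this value is an
isolated eigenvalue. Liu \cite{Liu1,Liu2} recently computed verified
enclosures of it on polygons and rectangular polyhedra. The essential spectrum
caused by corners is described in \cite{CCDL}. We know of no earlier error
bound that covers the whole spectrum of such a pencil on a general polyhedron.

This paper resolves both difficulties for polyhedra with piecewise constant
coefficients, under the assumptions (A1) and (A2) of \S\ref{sec:setting}. The
main result, Theorem~\ref{thm:main}, says that a graded finite element space
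of dimension $O(J^{3d})$ resolves every part of the spectrum, with
multiplicity $k\le J/C$, to accuracy $Ck/J$. The space does not depend on the
interval or on the values of the coefficients. Hence the count of \cite{LXGB}
bounds the count for the body in a slightly smaller interval
(Theorem~\ref{thm:count}). One more inertia gives a bound in the other
direction and a polynomial-time computation of the spectrum
(Theorem~\ref{thm:two}). Quasi-uniform meshes can need exponentially many
unknowns for the same accuracy (Example~\ref{ex:sharp}).

Several known ideas enter the proof: the multilevel splitting of $H^1$
\cite{BY,Xu}, localization by quadratic partitions of unity
\cite{CFKS,CCL,HMT}, induction over tangent cones \cite{Dauge}, and geometric
mesh grading \cite{GB}. We localize in the multigrid level, which reduces an
approximate eigenfunction of residual $1/L$ to $O(L)$ scales. We then smooth
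it along flows that preserve every face of the initial mesh. Ellipticity of
$a-\lambda g$ is not required, and no singular exponents are computed.

Section~\ref{sec:theory} states the main theorem and develops the
localization, and \S\ref{sec:graded} completes its proof. The counting schemes
are derived in \S\ref{sec:count}. Sharpness and further pencils are discussed
in \S\ref{sec:examples}, and limitations in \S\ref{sec:conclusion}.

For functions, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ and $L^\infty$
norms, $(\cdot,\cdot)$ is the $L^2$ inner product, $|u|_1=\|\nabla u\|$ and
$\|u\|_a=a(u,u)^{1/2}$. A face of a mesh may have any dimension from $0$ to
$d$, and a facet has dimension $d-1$. The letters $C$ and $c$ denote large and
small positive constants that may change from line to line.

\section{Theory}\label{sec:theory}

\subsection{Spectral transformation}\label{sec:setting}

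Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with a
conforming simplicial mesh $\mc M_0$. The vertices of $\mc M_0$ are $x_i$ and
its hat functions are $b_i$. Let $\Gamma$ be a union of closed boundary
facets, possibly empty, and
\[
V=\{u\in H^1(\Omega;\R^m): u=0\mbox{ on }\Gamma\}.
\]
A form $q(u,v)=\int_\Omega A\nabla u:\nabla v$ is \emph{admissible} if $A$ is
a symmetric linear map of $\R^{m\times d}$ that is constant on each simplex of
$\mc M_0$. For instance, a prestress computed by linear elements on $\mc M_0$
gives an admissible $g$. Let $a$ and $g$ be admissible, let $\mc Z$ be the
nullspace of $a$, let $\mc Z_c$ be the common nullspace of $a$ and $g$, and
put
\[
V^\circ=\{u\in V: g(u,\mc Z)=0,\ (u,\mc Z_c)=0\}.
\]
We assume throughout that
\begin{itemize}
\item[(A1)] the functions in $\mc Z$ are affine, and $g$ is non-singular on
$\mc Z/\mc Z_c$;
\item[(A2)] $|u|_1^2\le\kappa\,a(u,u)$ for all $u\in V^\circ$, with some
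$\kappa>0$.
\end{itemize}
For a clamped elastic body $\mc Z=\{0\}$. For a free one, $\mc Z$ consists of
the rigid motions, and (A1) is the non-singularity of the matrix
$Z_N^TK_GZ_N$ in \cite{LXGB}. In both cases (A2) then follows from Korn's
inequality \cite{Horgan}. Any upper bound $\kappa$ will do.

Unless stated otherwise, constants depend only on $\mc M_0$, $\Gamma$, $m$,
$\kappa$ and a bound for the coefficients of $a$ and $g$. They come from
explicit maps and from Poincar\'e, trace and inverse inequalities. None is
produced by a compactness argument, but we do not evaluate them.

By (A1), $V=\mc Z\oplus V^\circ$. We write $u^\circ$ for the component of $u$
in $V^\circ$, so that $\|u^\circ\|_a=\|u\|_a$. Define the bounded self-adjoint
operator $T$ on the Hilbert space $(V^\circ,a)$ by
\begin{equation}\label{eq:T}
a(Tu,y)=g(u,y)\quad\mbox{for all }y\in V.
\end{equation}
Both sides vanish for $y\in\mc Z$. Let $N(\sigma,r)\in\{0,1,\ldots,\infty\}$
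be the rank of the spectral projector of $T$ for $[\sigma-r,\sigma+r]$.

If $W$ is a finite element space with $\mc Z\subset W\subset V$, let
$W^\circ=W\cap V^\circ$, and let $N_W(\sigma,r)$ be the same count for the
compression of $T$ to $W^\circ$. The non-zero eigenvalues of this compression
are the reciprocals of the non-zero finite eigenvalues of $K-\lambda K_G$,
with eigenvectors taken modulo $\mc Z_c$. These are the eigenvalues counted in
\cite{LXGB}. By the spectral theorem, for a subspace $X\subset W^\circ$,
\begin{equation}\label{eq:minmax}
\|(T-\sigma)v\|_a\le r\|v\|_a\ \mbox{ on }X
\quad\Longrightarrow\quad
\dim X\le\min\{N(\sigma,r),N_W(\sigma,r)\}.
\end{equation}

\subsection{Graded meshes and the main theorem}

For a simplex $\tau\in\mc M_0$ and a vertex $x_j$ of $\tau$, consider the part
of $\tau$ on which $b_j$ is the largest hat function. The ratios
$t_i=b_i/b_j$, taken over the other vertices of $\tau$, map it projectively
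onto $[0,1]^d$. For an integer $J\ge1$, divide this cube into boxes by the
nodes
\begin{equation}\label{eq:nodes}
0\quad\mbox{and}\quad(1+J^{-2})^{-l},\qquad l=0,1,\ldots,J^3,
\end{equation}
in each coordinate. Divide each box into the $d!$ simplices spanned by the
monotone edge paths from its lowest to its highest corner. Projective maps
preserve simplices, so the pullback is a simplicial refinement of $\mc M_0$.
It is conforming, because the functions $b_i/\max_jb_j$ embed
$\overline\Omega$ as a union of faces of one cube, and the subdivision rule
commutes with restriction to faces.

Let $W_J\subset V$ be the space of continuous piecewise linear functions on
this mesh, and let $I_J$ be its nodal interpolation. The mesh has at most
$CJ^{3d}$ simplices, each of volume at least $e^{-CJ}$.

\begin{theorem}\label{thm:main}
Let $a$ and $g$ be admissible and satisfy {\rm(A1)} and {\rm(A2)}. There is a
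constant $C$ with the following property. If $k\ge1$, $J\ge Ck$ and
$N(\sigma,r)\ge k$, then $W_J^\circ$ has a subspace of dimension $k$ on which
\[
\|(T-\sigma)v\|_a\le(r+Ck/J)\,\|v\|_a .
\]
\end{theorem}

The proof is given in \S\ref{sec:proof}, after a series of lemmas. In these
lemmas $\mu$ is a real number with $|\mu|\le\|T\|$, and $q=g-\mu a$ has
coefficient $A$. All constants are uniform in $\mu$.

\subsection{Local pencils}

For $v\in V$, put $\res(v)=\sup\{q(v,y):y\in V,\ |y|_1\le1\}$. Since
$q(\mc Z,V^\circ)=0$,
\begin{equation}\label{eq:res}
\|(T-\mu)v^\circ\|_a\le C\res(v)
\quad\mbox{and}\quad
\res(v^\circ)\le C\|(T-\mu)v^\circ\|_a .
\end{equation}

Let $F$ be a face of $\mc M_0$ with barycenter $x_F$. The closed cone
$\Omega_F$ is the union of the \emph{cells} $x_F+\R_+(\tau-x_F)$ over the
simplices $\tau\supset F$. Each cell inherits the coefficients of $\tau$. The
clamped part of $\Omega_F$ is obtained in the same way from the facets in
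$\Gamma$ that contain $F$. Write $i\sim F$ if $x_i\notin F$ and $F$ spans a
face together with $x_i$, and denote that face by $Fi$. A point of $\Omega_F$
has the form
\begin{equation}\label{eq:coord}
x=x_F+x^\parallel+\sum_{i\sim F}b_i\,(x_i-x_F),
\end{equation}
where $x^\parallel$ is parallel to $F$ and the $b_i\ge0$ are the hat functions
extended affinely to each cell. Let $|b|^2=\sum_{i\sim F}b_i^2$.

Let $V_F$ consist of the continuous $H^1$ functions on $\Omega_F$ that have a
bounded gradient and vanish on the clamped part. Define $\res_F$ as above,
with test functions in $V_F$, and put
\[
\rho_F=\inf\{\res_F(v):v\in V_F,\ |v|_1=1\},\qquad\rho=\min_F\rho_F .
\]
The infimum may be restricted to functions with bounded support.

Where we say so, $F$ may also be empty. Then $\Omega_F=\overline\Omega$, the
cells are the simplices of $\mc M_0$, and $i\sim F$ for every $i$. In this
case $V_F$ is dense in $V$ by Lemma~\ref{lem:multi} below, so $\res_F=\res$.
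The empty face is not included in $\rho$. We use three facts.
\begin{itemize}
\item[(F1)] Translations along $F$, and the dilations
$v\mapsto R^{d/2-1}v(x_*+R(\,\cdot-x_*))$ with $x_*\in F$, preserve $V_F$,
$|\cdot|_1$ and $\res_F$.
\item[(F2)] Let $F$ be a face or empty, and $i\sim F$. The set $\{b_i>0\}$ is
relatively open in both $\Omega_F$ and $\Omega_{Fi}$, with the same
coefficients and clamped part. Thus a function in $V_F$ that vanishes where
$b_i=0$ extends by zero from this set to a function in $V_{Fi}$.
\item[(F3)] Fix a small closed ball $B_F$ centered at $x_F$, such that
$\Omega_F\cap2B_F$ lies in the open star
$\{x\in\overline\Omega: b_i(x)>0\mbox{ for all }x_i\in F\}$. Let $B$ be the
image of $B_F$ under a contraction about a point of $F$. If $v\in V_F$ is
supported in $B$, then $v$ extends by zero to $V$, and
$\res(v)\le C\res_F(v)$.
\end{itemize}
To verify (F3), note that the contraction maps the open star into itself.
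Replace a test function $y$ by $\zeta(y-\bar y)$, where $\zeta$ is a cutoff
between $B$ and $2B$. Here $\bar y=0$ if $F\subset\Gamma$, and otherwise
$\bar y$ is the mean over $\Omega_F\cap2B$. The Poincar\'e--Friedrichs
inequality gives $|\zeta(y-\bar y)|_1\le C|y|_1$, uniformly in the scale.

\subsection{Localization in scale}

Let $\mc M_j$ be the $j$th Freudenthal refinement of $\mc M_0$. These meshes
are nested and uniformly shape regular, with size comparable to $2^{-j}$
\cite{Bey}. Let $U_j\subset V$ be their linear finite element spaces. They are
used only in the analysis.

\begin{lemma}\label{lem:multi}
There are bounded linear maps $V\ni u\mapsto u_j\in U_j$ with
$u=\sum_{j\ge0}u_j$ in $V$, such that $u_j$ is supported within $C2^{-j}$ of
the support of $u$. The numbers $\ell_0(u)=|u_0|_1$ and
$\ell_j(u)=2^j\|u_j\|$, $j\ge1$, satisfy $\sum_j\ell_j(u)^2\le C|u|_1^2$. For
each of the forms $p=a,g,q,(\nabla\cdot,\nabla\cdot)$,
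\begin{align}
|p(v,y_j)|&\le C2^{-(j-i)/2}|v|_1\,\ell_j(y)
&&(v\in U_i,\ i\le j),\label{eq:cs0}\\
|p(u_i,y_j)|&\le C2^{-|i-j|/2}\ell_i(u)\ell_j(y)
&&(i,j\ge0).\label{eq:cs}
\end{align}
\end{lemma}
\begin{proof}
This is a form of the classical multilevel estimates \cite{BY,Xu}. A
constructive proof is in Appendix~\ref{app:multi}.
\end{proof}

For a bounded sequence $\chi$, write $\chi u=\sum_j\chi(j)u_j$. By
\eqref{eq:cs}, $|\chi u|_1^2\le C\sum_j\chi(j)^2\ell_j(u)^2$. In the next
lemma, $\TV$ denotes the total variation on $\R^d$ of the extension by zero.

\begin{lemma}\label{lem:scale}
For every integer $L\ge1$ there is a bounded linear map $E:V\to U_{3L}$ with
$|Eu|_1\le C|u|_1$ and the following property. To each $u\in V$ belong
countably many pieces $u_\alpha\in V_{F_\alpha}$. The piece $u_\alpha$ is
supported within $CH_\alpha$ of a point $z_\alpha$ in the relative interior of
the face $F_\alpha$, where $H_\alpha\le2^{-L}$. It vanishes unless $z_\alpha$
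is within $C2^{-L}$ of the support of $u$. Moreover,
\begin{align}
|u-Eu|_1&\le C\Big(\sum_\alpha|u_\alpha|_1^2\Big)^{1/2}+C|u|_1/L,
\label{eq:sa}\\
\res(Eu)+\Big(\sum_\alpha\res_{F_\alpha}(u_\alpha)^2\Big)^{1/2}
&\le C\big(\res(u)+|u|_1/L\big),\label{eq:sb}\\
\sum_\alpha\Theta_\alpha^2&\le e^{CL}|u|_1^2,\label{eq:sc}
\end{align}
where $\Theta_\alpha=H_\alpha^{d/2}\|\nabla u_\alpha\|_\infty
+H_\alpha^{1-d/2}\TV(\nabla u_\alpha)$.
\end{lemma}
\begin{proof}
\emph{Windows of levels.} For $n\ge0$ let
$\chi_n(j)=\cos\big(\frac\pi2(j/L-n-2)\big)$ if $|j/L-n-2|\le1$, and
$\chi_n(j)=0$ otherwise, except that $\chi_0(j)=1$ for $j\le2L$. Then
\begin{equation}\label{eq:chi}
\sum_n\chi_n(j)^2=1,\qquad
\sum_n(\chi_n(i)-\chi_n(j))^2\le C|i-j|^2/L^2 .
\end{equation}
Put $Eu=\sum_j\chi_0(j)^2u_j$, $w_n=\chi_nu$ and
$e_n^2=\sum_j\chi_n(j)^2\ell_j(u)^2$. Then $\sum_ne_n^2\le C|u|_1^2$.

Take finitely many $y^n\in V$, and let $Y^2=\sum_n|y^n|_1^2$,
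$\omega_j^2=\sum_n\ell_j(y^n)^2$ and $y=\sum_n\chi_ny^n$. By \eqref{eq:cs},
\eqref{eq:chi} and the Cauchy--Schwarz inequality in $n$, we have
$|y|_1^2\le C\sum_j\omega_j^2\le CY^2$ and
\begin{align*}
\Big|\sum_nq(w_n,y^n)-q(u,y)\Big|
&=\Big|\sum_{i,j,n}(\chi_n(i)-\chi_n(j))\,q(u_i,y^n_j)\Big|\\
&\le\frac CL\sum_{i,j}|i-j|\,2^{-|i-j|/2}\ell_i(u)\,\omega_j
\le\frac CL|u|_1Y .
\end{align*}
By duality,
\begin{equation}\label{eq:window}
\Big(\sum_n\res(w_n)^2\Big)^{1/2}\le C\big(\res(u)+|u|_1/L\big).
\end{equation}
The same argument with the single sequence $\chi_0^2$ bounds $\res(Eu)$. Next,
for any $y\in V$,
\[
(\nabla(u-Eu),\nabla y)-\sum_{n\ge1}(\nabla w_n,\nabla(\chi_ny))
=\sum_{i,j}\sum_{n\ge1}\chi_n(i)(\chi_n(i)-\chi_n(j))(\nabla u_i,\nabla y_j).
\]
The right side is at most $C|u|_1|y|_1/L$, and
$\sum_n|\chi_ny|_1^2\le C|y|_1^2$. Hence
\begin{equation}\label{eq:tail}
|u-Eu|_1\le C\Big(\sum_{n\ge1}|w_n|_1^2\Big)^{1/2}+C|u|_1/L .
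\end{equation}

\emph{Localization in space.} Fix $n\ge1$ and put $H=2^{-nL}$. Since $\chi_n$
is supported in $(n+1)L<j<(n+3)L$,
\begin{equation}\label{eq:wn}
w_n\in U_{(n+3)L},\qquad|w_n|_1\le Ce_n,\qquad\|w_n\|\le2^{-L}He_n .
\end{equation}
Let $\varphi_z$ be the hat functions of all vertices $z$ of $\mc M_{nL}$, and
$\theta_z=\varphi_z/(\sum_{z'}\varphi_{z'}^2)^{1/2}$. On each simplex
$|\nabla\theta_z|\le C/H$ and $|D^2\theta_z|\le C/H^2$. For $\alpha=(n,z)$ set
$u_\alpha=\theta_zw_n$, $z_\alpha=z$ and $H_\alpha=H$, and let $F_\alpha$ be
the smallest face of $\mc M_0$ containing $z$. The cones from $z$ over the
simplices at $z$ tile $\Omega_{F_\alpha}$, so $u_\alpha\in V_{F_\alpha}$. By
\eqref{eq:wn},
\begin{equation}\label{eq:leib}
\sum_z\|\nabla u_\alpha-\theta_z\nabla w_n\|^2\le C4^{-L}e_n^2 .
\end{equation}
With \eqref{eq:tail} this proves \eqref{eq:sa}.

For \eqref{eq:sb}, take $y_z\in V_{F_\alpha}$ with $Y^2=\sum_z|y_z|_1^2$.
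Restrict $y_z$ to the star of $z$ in $\mc M_{nL}$, and subtract its mean if
$z\notin\Gamma$. The simplices of a star are connected through facets, because
$\Omega$ is Lipschitz. Hence $\|y_z\|\le CH|y_z|_1$ on the star. Thus
$y=\sum_z\theta_zy_z\in V$ and $G=\sum_zy_z\otimes\nabla\theta_z$ satisfy
$|y|_1+\|G\|+H\|\nabla G\|\le CY$, where $\nabla G$ is taken simplex by
simplex. By \eqref{eq:leib},
\[
\sum_zq(u_\alpha,y_z)=q(w_n,y)-(\nabla w_n,AG)+O(2^{-L}e_nY).
\]
Integrate the middle term by parts on each $\tau\in\mc M_{nL}$. The volume
terms are at most $C2^{-L}e_nY$. The trace inequality
$\|v\|_{\partial\tau}^2\le C(H^{-1}\|v\|_\tau^2+\|v\|_\tau\|\nabla v\|_\tau)$
gives
\[
\sum_\tau\|w_n\|_{\partial\tau}^2\le C2^{-L}He_n^2,\qquad
\sum_\tau\|G\|_{\partial\tau}^2\le CY^2/H,
\]
so the boundary terms are at most $C2^{-L/2}e_nY$. Therefore
$\sum_z\res_{F_\alpha}(u_\alpha)^2\le C\res(w_n)^2+C2^{-L}e_n^2$. Summing over
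$n$ and using \eqref{eq:window} proves \eqref{eq:sb}.

Finally, let $B_z$ be the supremum of $|\nabla w_n|+|w_n|/H$ on the star of
$z$. The inverse inequality on $\mc M_{(n+3)L}$ gives
$\sum_zH^dB_z^2\le C2^{3dL}e_n^2$. On each simplex of that mesh,
$|\nabla u_\alpha|\le CB_z$ and $|D^2u_\alpha|\le CB_z/H$. Counting the jumps
across facets, we get $\TV(\nabla u_\alpha)\le C2^{3L}H^{d-1}B_z$. This proves
\eqref{eq:sc}.
\end{proof}

Since $\rho|u_\alpha|_1\le\res_{F_\alpha}(u_\alpha)$ and $\rho\le C$, the
estimates \eqref{eq:sa} and \eqref{eq:sb} imply
\begin{equation}\label{eq:rhoE}
\rho\,|u-Eu|_1\le C\big(\res(u)+|u|_1/L\big).
\end{equation}

\begin{lemma}\label{lem:ess}
We have $\rho\ge c\,\dist(\mu,\ess T)$, and $\rho=0$ if $\mu\in\ess T$.
\end{lemma}
\begin{proof}
Let $v\in V_F$ have bounded support and $|v|_1=1$. Contracting $v$ towards
$x_F$ gives, by (F1) and (F3), a weakly null sequence $v_l\in V$ with
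$|v_l|_1=1$ and $\res(v_l)\le C\res_F(v)$. As $\mc Z$ has finite dimension,
$v_l-v_l^\circ\to0$, so $\|v_l^\circ\|_a\ge c$ for large $l$. Spectral
projectors of finite rank send $v_l^\circ$ to zero in the limit. Hence
$\liminf\|(T-\mu)v_l^\circ\|_a\ge c\dist(\mu,\ess T)$, and \eqref{eq:res}
gives the first claim.

If $\mu\in\ess T$, there is a weakly null sequence $u_l\in V^\circ$ with
$|u_l|_1=1$ and $\res(u_l)\to0$. Since $E$ has finite rank, $Eu_l\to0$. Then
\eqref{eq:rhoE} gives $\rho\le C/L$ for every $L$.
\end{proof}

\subsection{Localization of differences}

The cutoffs above vary on a scale $2^L$ times the wavelength of the function.
Differences along a flow can be cut much more sharply, and this is what leads
to a polynomial bound.

\begin{lemma}\label{lem:diff}
Let $F$ be a face or empty, and $0<\eta\le\frac12$. Let $\Phi_t$ be a
continuous flow on $\Omega_F$ with generator $X$. Assume that it is smooth on
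each cell, maps every face of every cell onto itself, and satisfies
$|D\Phi_t-I|\le\eta$ for $|t|\le1$. Let the functions $\zeta_\alpha$ satisfy
\[
\sum_\alpha\zeta_\alpha^2=1,\qquad
|X|\,\gamma\le\eta,\quad\mbox{where }
\gamma^2=\sum_\alpha|\nabla\zeta_\alpha|^2 .
\]
Assume that they are locally Lipschitz, except possibly on $\{|b|=0\}$ if the
flow fixes this set pointwise. For each $\alpha$, let either $F_\alpha=F$, or
$F_\alpha=Fi$ with $\zeta_\alpha=0$ where $b_i=0$. If $u\in V_F$ and
$w=u-u\circ\Phi_1$, then $\zeta_\alpha w\in V_{F_\alpha}$ and
\begin{align}
\sum_\alpha\|\nabla(\zeta_\alpha w)-\zeta_\alpha\nabla w\|^2
&\le C\eta^2|u|_1^2,\label{eq:da}\\
\sum_\alpha\res_{F_\alpha}(\zeta_\alpha w)^2
&\le C\big(\res_F(u)+\eta|u|_1\big)^2.\label{eq:db}
\end{align}
\end{lemma}
\begin{proof}
Since $X\circ\Phi_t=D\Phi_t\,X$, we have $\gamma\,|X\circ\Phi_t|\le2\eta$ for
$|t|\le1$. So a Lipschitz function $v$ on an invariant set satisfies
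\begin{equation}\label{eq:hardy}
\gamma\,|v-v\circ\Phi_{\pm1}|\le2\eta\int_0^1|\nabla v|\circ\Phi_{\pm t}\,dt
\end{equation}
almost everywhere, and the right side has $L^2$ norm at most $C\eta|v|_1$.
This proves \eqref{eq:da} and shows that $\nabla(\zeta_\alpha w)$ is bounded.
The function $\zeta_\alpha w$ is continuous because $w$ vanishes at fixed
points. By (F2) it lies in $V_{F_\alpha}$.

Take finitely many $y_\alpha\in V_{F_\alpha}$ with
$Y^2=\sum|y_\alpha|_1^2$. If $F_\alpha=Fi$, we use $y_\alpha$ only on the
invariant set $\{b_i>0\}$. By \eqref{eq:hardy}, the function
$y=\sum_\alpha\zeta_\alpha(y_\alpha-y_\alpha\circ\Phi_{-1})$ lies in $V_F$ and
$|y|_1\le CY$. Up to errors $O(\eta|u|_1Y)$,
\[
\sum_\alpha q(\zeta_\alpha w,y_\alpha)
\approx\sum_\alpha(A\nabla w,\zeta_\alpha\nabla y_\alpha)
\approx\sum_\alpha\big(A\nabla u,
\zeta_\alpha\nabla(y_\alpha-y_\alpha\circ\Phi_{-1})\big)
\approx q(u,y).
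\]
The first and last steps use \eqref{eq:hardy}. The middle step is a change of
variables in the term containing $u\circ\Phi_1$. It uses $A\circ\Phi_t=A$,
$|D\Phi_{\pm1}-I|\le\eta$ and
$\sum_\alpha(\zeta_\alpha\circ\Phi_{-1}-\zeta_\alpha)^2\le\eta^2$; the last
bound follows by integrating $|X|\gamma\le\eta$ along an orbit. Duality gives
\eqref{eq:db}.
\end{proof}

\section{Graded finite element method}\label{sec:graded}

\subsection{Smoothing and interpolation}

For a face $F$ and a parameter $s=(s^\parallel,(s_i)_{i\sim F})$, define in
the coordinates \eqref{eq:coord}
\[
\Phi_s:(x^\parallel,b_i)\mapsto(x^\parallel+s^\parallel,e^{s_i}b_i).
\]
For empty $F$ there is no $s^\parallel$, and we put
$\Phi_s(x)=\sum_ie^{s_i}b_i(x)x_i\big/\sum_ie^{s_i}b_i(x)$. In both cases
$\Phi_{s+s'}=\Phi_s\circ\Phi_{s'}$. The maps preserve every face of every cell
and act transitively on the interior of each cell. With $|s|$ the maximum
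norm, $|D\Phi_s-I|\le C|s|$ for $|s|\le1$. A change of variables gives, for
$p=a,g,q$,
\begin{equation}\label{eq:comm}
|p(u\circ\Phi_s,y)-p(u,y\circ\Phi_{-s})|\le C|s|\,|u|_1|y|_1 .
\end{equation}
Fix a smooth probability density supported in $\{|s|\le1\}$, and let
$\pi_\eta$ be its rescaling to $\{|s|\le\eta\}$. The smoothing operator is
\[
Su=\int(u\circ\Phi_s)\,\pi_\eta(s)\,ds .
\]

\begin{lemma}\label{lem:smooth}
Let $F$ be a face or empty, $u\in V_F$ and $0<\theta\le\eta\le c$.
\begin{itemize}
\item[(i)] $|Su|_1\le C|u|_1$, $\|\nabla Su\|_\infty\le C\|\nabla u\|_\infty$
and $\res_F(Su)\le C(\res_F(u)+\eta|u|_1)$.
\item[(ii)] $\big\|\sup_{|s|\le\theta}|(\nabla Su)\circ\Phi_s-\nabla Su|\big\|
\le C(\eta+\theta/\eta)|u|_1$.
\item[(iii)] Let $0<\varrho\le1$ and $\rho_{Fi}\ge\varrho$ for all $i\sim F$.
If $|s|\le\eta$ and $s^\parallel=0$, then
$|u-u\circ\Phi_s|_1\le C(\res_F(u)+\eta|u|_1)/\varrho$.
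\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the bound on $D\Phi_s$ and \eqref{eq:comm}.

For (ii), let $G(x)$ be the mean of $|\nabla u|(\Phi_sx)$ over $|s|\le2\eta$,
so that $\|G\|\le C|u|_1$. Inside a cell $\nabla Su$ is continuous, and for
$|s'|\le\theta$,
\[
(\nabla Su)(\Phi_{s'}x)
=\int(\nabla u)(\Phi_sx)\,\pi_\eta(s-s')\,ds+O(\eta G(x)).
\]
The integral differs from its value at $s'=0$ by at most
$C(\theta/\eta)G(x)$.

For (iii), apply Lemma~\ref{lem:diff} to the flow $t\mapsto\Phi_{ts}$ and the
cutoffs $\zeta_i=b_i/|b|$, $i\sim F$. Here $|X|\le C\eta|b|$ and
$\gamma\le C/|b|$. With $w=u-u\circ\Phi_s$, estimate \eqref{eq:da} gives
\[
|w|_1\le\Big(\sum_i|\zeta_iw|_1^2\Big)^{1/2}+C\eta|u|_1
\le\frac1\varrho\Big(\sum_i\res_{Fi}(\zeta_iw)^2\Big)^{1/2}+C\eta|u|_1 .
\]
Now use \eqref{eq:db}.
\end{proof}

Call two points \emph{$J$-close} if they lie in the interior of the same
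simplex of $\mc M_0$ and the logarithms of their barycentric coordinates
differ by at most $2J^{-2}$. Let $\osc_Jv(x)$ be the supremum of
$|\nabla v(x')-\nabla v(x)|$ over the points $x'$ that are $J$-close to $x$.

\begin{lemma}\label{lem:interp}
Let $J\ge C$, and let $v\in V$ be Lipschitz, and $C^1$ inside each simplex of
$\mc M_0$. Then
\[
|v-I_Jv|_1\le C\|\osc_Jv\|+C2^{-J/2}\|\nabla v\|_\infty .
\]
\end{lemma}
\begin{proof}
A simplex $\tau$ of the graded mesh has $d$ edges along the $d$ families of
coordinate lines $t_i$. The projective charts are smooth with uniformly
invertible Jacobians, and the boxes have diameter $O(J^{-2})$. So the unit
vectors of these edges form a uniformly well-conditioned basis. Comparing
difference quotients along them gives
$|\nabla I_Jv-G|\le C\sup_\tau|\nabla v-G|$ on $\tau$, for every constant
matrix $G$.

If the box of $\tau$ does not touch any plane $t_i=0$, then each $\log t_i$
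varies by at most $J^{-2}$ on it, and so does $\log b_j=-\log(1+\sum t_i)$.
Any two points of $\tau$ are then $J$-close, and we take $G=\nabla v(x)$. The
other boxes have total volume at most $C(1+J^{-2})^{-J^3}\le C2^{-J}$, and
there we take $G=0$.
\end{proof}

For empty $F$, two $J$-close points satisfy $x'=\Phi_sx$ with
$|s|\le2J^{-2}$. Thus, for Lipschitz $u\in V$ and $2J^{-2}\le\eta\le c$,
\begin{equation}\label{eq:global}
|Su-I_JSu|_1\le C\Big(\eta+\frac1{\eta J^2}\Big)|u|_1
+C2^{-J/2}\|\nabla u\|_\infty .
\end{equation}

\subsection{Modes of the essential spectrum}

\begin{lemma}\label{lem:mode}
Let $\mu\in\ess T$, let $L\ge C$ be an integer, and let $\eta=c/L$ with $c$
small enough. There are a face $F$ and $p\in V_F$ with $|p|_1=1$ such that
$v=Sp$ is supported in $B_F$ and
\[
|v|_1\ge\tfrac12,\qquad\res_F(v)\le C/L,\qquad\|\nabla v\|_\infty\le e^{CL}.
\]
\end{lemma}
\begin{proof}
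Let $M\ge1$ be a large constant, to be fixed at the end. Apart from the lower
bound on $L$, the constants in Steps 1--3 do not depend on $M$. By
Lemma~\ref{lem:ess}, some $\rho_F$ is zero. Choose $F$ of largest dimension
$f$ such that $\rho_F<\delta:=M^f/L$. Then $\delta\ge1/L$ and
\begin{equation}\label{eq:maximal}
\rho_{F'}\ge M\delta\quad\mbox{for every face }F'\supsetneq F .
\end{equation}
We repeatedly use the following selection rule. If $P_\alpha,Q_\alpha\ge0$ and
$\sum P_\alpha\le C\sum Q_\alpha$ with $0<\sum Q_\alpha<\infty$, then
$P_\alpha\le CQ_\alpha$ for some $\alpha$ with $Q_\alpha>0$.

\emph{Step 1: boundedly many scales.} Contract a function of bounded support
in $V_F$ towards $x_F$, as in Lemma~\ref{lem:ess}. This gives $u\in V$,
supported arbitrarily near $x_F$, with $|u|_1=1$, $\res(u)\le C\delta$ and
$|Eu|_1\le\frac12$. For large $L$, all non-zero pieces in
Lemma~\ref{lem:scale} have $F_\alpha\supset F$, and
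$\sum|u_\alpha|_1^2\ge c$ by \eqref{eq:sa}. By \eqref{eq:sb} and
\eqref{eq:sc}, some non-zero piece satisfies
\[
\delta^{-2}\res_{F_\alpha}(u_\alpha)^2+e^{-CL}\Theta_\alpha^2
\le C|u_\alpha|_1^2 .
\]
If $M$ is large, \eqref{eq:maximal} forces $F_\alpha=F$. By (F1) we obtain
$v_0\in V_F$, supported in $\frac12B_F$, with
\begin{equation}\label{eq:v0}
|v_0|_1=1,\qquad\res_F(v_0)\le C\delta,\qquad
\|\nabla v_0\|_\infty+\TV(\nabla v_0)\le e^{CL}.
\end{equation}

\emph{Step 2: bounded frequency along $F$.} We construct $p\in V_F$, supported
in $\frac12B_F$, with
\begin{equation}\label{eq:p}
|p|_1=1,\qquad\res_F(p)\le C\delta,\qquad\|\nabla p\|_\infty\le e^{CL},\qquad
\|\partial_\parallel\nabla p\|\le CL,
\end{equation}
where $\partial_\parallel$ is the gradient along $F$. If $f=0$, take $p=v_0$.

Let $f\ge1$. Choose a smooth, real, radial $\psi$, supported in
$\frac12\le|\xi|\le2$, with $\sum_{l\in\Z}\psi(2^{-l}\xi)^2=1$ on
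$\R^f\setminus\{0\}$. Let $\Delta_l$ be the convolution along $F$ with symbol
$\psi(2^{-l}\xi)$. It maps $V_F$ into itself and commutes with $A$ and
$\nabla$. Plancherel's theorem and duality give
\[
\sum_l|\Delta_lv_0|_1^2=1,\qquad
\sum_l\res_F(\Delta_lv_0)^2\le\res_F(v_0)^2 .
\]
Also $|\Delta_lv_0|_1^2\le e^{CL}2^{-|l|}$. For $l\ge0$ this follows from
\eqref{eq:v0}, since the kernel has mean zero and hence
$\|\Delta_l\nabla v_0\|_{L^1}\le C2^{-l}\TV(\nabla v_0)$. For $l<0$ it follows
from Young's inequality along $F$ and the bounded support. So the indices
$|l|\le CL$ carry at least half of the first sum. Applying the selection rule
to these indices, with $P_l=\delta^{-2}\res_F(\Delta_lv_0)^2+1/L$, we find
$u=\Delta_lv_0$ with
\[
|l|\le CL,\qquad|u|_1^2\ge c/L,\qquad\res_F(u)\le C\delta|u|_1 .
\]
On the support of the symbol, $\sum_{j=1}^f|1-\exp({\rm i}2^{-l}\xi_j)|^2\ge c$.
So for some unit vector $n$ along $F$, the difference
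$w=u-u(\,\cdot+2^{-l}n)$ satisfies $|w|_1\ge c|u|_1$.

Put $H=2^{-l}L$. Let $\beta$ be a smooth compactly supported function with
$\sum_{z\in\Z^f}\beta(\,\cdot-z)^2=1$. Let $\omega$ be a smooth function equal
to $0$ on $[0,1]$ and to $\pi/2$ on $[2,\infty)$. Apply Lemma~\ref{lem:diff}
to the translation flow $X=2^{-l}n$ and the cutoffs
\[
\zeta_z=\beta(x^\parallel/H-z)\cos\omega(|b|/H)\quad(z\in\Z^f),\qquad
\zeta_i=\frac{b_i}{|b|}\sin\omega(|b|/H)\quad(i\sim F),
\]
with the faces $F$ and $Fi$, respectively. Here $|X|\gamma\le C/L$. For large
$L$ we obtain
\[
\sum_\alpha|\zeta_\alpha w|_1^2\ge c|u|_1^2,\qquad
\sum_\alpha\res_{F_\alpha}(\zeta_\alpha w)^2\le C\delta^2|u|_1^2 .
\]
We also have
\[
\sum_\alpha\|\partial_\parallel\nabla(\zeta_\alpha w)\|^2\le C4^l|u|_1^2,
\qquad
\sum_\alpha\|\nabla(\zeta_\alpha w)\|_\infty^2\le e^{CL}|u|_1^2 .
\]
The first of these follows from the product rule, because the frequency
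support of $w$ gives $\|w\|\le C2^{-l}|w|_1$ and
$\|\partial_\parallel\nabla w\|\le C2^l|w|_1$. For the second, \eqref{eq:v0}
and the decay of the kernel give
$|w|+|\nabla w|\le e^{CL}(1+|x^\parallel|)^{-f}$, while
$e^{-CL}\le H\le e^{CL}$ and $|u|_1^2\ge c/L$.

Select one $\alpha$ for which all three upper bounds hold, up to constants,
with $|\zeta_\alpha w|_1^2>0$ in place of $|u|_1^2$. By \eqref{eq:maximal},
$\zeta_\alpha$ is one of the $\zeta_z$. So $\zeta_\alpha w$ is supported
within $CH$ of a point in the plane of $F$. Translating, dilating and
normalizing gives \eqref{eq:p}, since $2^lH=L$.

\emph{Step 3: smoothing across $F$.} Let $|s|\le\eta$, and split $\Phi_s$ into
its part with $s^\parallel=0$ and a translation. Apply
Lemma~\ref{lem:smooth}(iii) to the first part with $\varrho=M\delta$, which is
at most $1$ for large $L$. Apply the last bound in \eqref{eq:p} to the
translation. Since $\eta\le\delta$,
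\[
|p-p\circ\Phi_s|_1\le C/M+CL\eta .
\]
Fix $M$ large and $c=L\eta$ small, so that the right side is at most
$\frac12$. Then $|Sp|_1\ge\frac12$. For large $L$ the support of $Sp$ lies in
$B_F$. The other bounds follow from Lemma~\ref{lem:smooth}(i) and
$\delta\le M^d/L$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\lfloor J/(C_0k)\rfloor$, where $C_0$ is a large constant. The
hypothesis $J\ge Ck$ makes $L$ as large as needed. It suffices to prove the
estimate with $C/L$ in place of $Ck/J$.

\emph{Case 1: some $\mu\in\ess T$ satisfies $|\mu-\sigma|\le r+1/L$.} Take $F$
and $v$ from Lemma~\ref{lem:mode}, and a vertex $x_*$ of $F$. With
$R=e^{C_1L}$, define the copies
\[
v_l=R^{l(d/2-1)}\,v\big(x_*+R^l(\,\cdot-x_*)\big),\qquad l=1,\ldots,2k .
\]
By (F1) and (F3), $v_l\in V$ and $\res(v_l)\le C/L$. For $l<l'$,
\[
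|(\nabla v_l,\nabla v_{l'})|
\le\|\nabla v_l\|_\infty\|\nabla v_{l'}\|_{L^1}\le e^{CL}R^{-(l'-l)d/2}.
\]
So for large $C_1$, every combination $v_\xi=\sum_l\xi_lv_l$ satisfies
$|v_\xi|_1\ge|\xi|/4$, where $|\xi|$ is the Euclidean norm. Moreover $v_\xi$
vanishes on at least half of $\Omega$. There the constant gradient of
$v_\xi-v_\xi^\circ\in\mc Z$ equals $-\nabla v_\xi^\circ$. Hence
$|v_\xi|_1\le(1+\sqrt2)|v_\xi^\circ|_1$, and by (A2),
\begin{equation}\label{eq:indep}
\|v_\xi\|_a\ge c|\xi| .
\end{equation}

We next interpolate the copies. Let $x$ and $x'$ be $J$-close, with one of
them in the support of $v_l$. Their simplex contains $F$, and the dilation
maps $x$ to $x_*+\sum_{x_i\ne x_*}R^lb_i(x)(x_i-x_*)$. The coefficients
$R^lb_i$ are at most $1$ at the point in the support, and their logarithms at
the two points differ by at most $2J^{-2}$. So the two images are related by a
map $\Phi_s$ of $\Omega_F$ with $|s|\le CJ^{-2}$. By
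Lemma~\ref{lem:smooth}(ii) and scale invariance, $\|\osc_Jv_l\|\le C/L$. Also
$\|\nabla v_l\|_\infty\le e^{CkL}$. If $C_0$ is large, Lemma~\ref{lem:interp}
gives $|v_l-I_Jv_l|_1\le C/L$.

By \eqref{eq:res}, the semi-definite quadratic form
\[
\xi\mapsto\|(T-\mu)v_\xi^\circ\|_a^2+|v_\xi-I_Jv_\xi|_1^2
\]
on $\R^{2k}$ has trace at most $Ck/L^2$. It is therefore at most
$C|\xi|^2/L^2$ on a subspace of dimension $k$. For $\xi$ in this subspace and
large $L$, \eqref{eq:indep} shows that $w=(I_Jv_\xi)^\circ\in W_J^\circ$
satisfies $\|w\|_a\ge c|\xi|$ and $\|(T-\mu)w\|_a\le(C/L)\|w\|_a$. These
functions form the required subspace.

\emph{Case 2: there is no such $\mu$.} Then $T$ has $a$-orthonormal
eigenvectors $u^1,\ldots,u^k$ with eigenvalues
$\mu_l\in[\sigma-r,\sigma+r]$. For $\mu=\mu_l$ we have $\res(u^l)=0$, and
$\rho\ge c/L$ by Lemma~\ref{lem:ess}. Use Lemma~\ref{lem:scale} with
$L'=C_2kL$ in place of $L$, where $C_2$ is a large integer. By
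\eqref{eq:rhoE}, \eqref{eq:sb} and the inverse inequality,
\[
|u^l-Eu^l|_1\le CL/L',\qquad\res(Eu^l)\le C/L',\qquad
\|\nabla Eu^l\|_\infty\le e^{CL'} .
\]
Take $S$ for the empty face with $\eta=1/L'$, and set
$w_l=(I_JSEu^l)^\circ$. If $C_0$ is large compared with $C_2$, then
Lemma~\ref{lem:smooth}(i),(iii) and \eqref{eq:global} give
\[
\|w_l-u^l\|_a\le CL/L',\qquad\|(T-\mu_l)w_l\|_a\le C/L',
\]
with $C$ independent of $C_2$. For large $C_2$ it follows that
$\|\sum\xi_lw_l\|_a\ge|\xi|/2$, and that the residuals $d_l=(T-\mu_l)w_l$
satisfy $\sum\|d_l\|_a^2\le L^{-2}$.

Let $P$ be the $a$-orthogonal projector onto the span $X$ of the $w_l$. If
$y\in X$ is a unit eigenvector of $PT|_X$ with eigenvalue $\nu$, then
$(\nu-\mu_l)a(y,w_l)=a(y,d_l)$ and $\sum_la(y,w_l)^2\ge\frac14$. Hence
$|\nu-\sigma|\le r+2/L$. For $w=\sum\xi_lw_l$ we also have
$\|(I-P)Tw\|_a\le\|\sum\xi_ld_l\|_a\le(2/L)\|w\|_a$. Together these give
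$\|(T-\sigma)w\|_a\le(r+4/L)\|w\|_a$ on $X$.
\end{proof}

\section{Counting eigenvalues}\label{sec:count}

We first show that the count for the matrices bounds the count for the body.
Let $V_h\subset V$ be the linear finite element space on a shape-regular mesh
of size $h\le\frac12$ that resolves $\Gamma$, with nodal interpolation $I_h$.
Constants involving $V_h$ may also depend on the shape regularity.

\begin{lemma}\label{lem:transfer}
For $v\in W_J$ we have $|v-I_hv|_1\le e^{CJ}h^{1/2}|v|_1$.
\end{lemma}
\begin{proof}
The lower bound on the volumes gives $\|\nabla v\|_\infty\le e^{CJ}|v|_1$, and
$\|\nabla I_hv\|_\infty\le C\|\nabla v\|_\infty$. The error is supported
within $h$ of the facets of the graded mesh, a set of volume at most
$CJ^{3d}h$.
\end{proof}

\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:main}, let $N(\sigma,r)\ge k\ge1$.
Then
\begin{itemize}
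\item[(i)] $N_{W_J}(\sigma,r+Ck/J)\ge k$ if $J\ge Ck$;
\item[(ii)] $N_{V_h}(\sigma,r+Ck/|\log h|)\ge k$ if $|\log h|\ge Ck$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and \eqref{eq:minmax}. For (ii),
intersect the interval with $[-\|T\|,\|T\|]$, so that $|\sigma|+r\le C$.
Choose $J=\lfloor c|\log h|\rfloor$ with $c$ so small that
$e^{CJ}h^{1/2}\le h^{1/4}$. By Lemma~\ref{lem:transfer}, the map
$v\mapsto(I_hv)^\circ$ changes each $v\in W_J^\circ$ by at most
$Ch^{1/4}\|v\|_a$. Apply \eqref{eq:minmax} to the image of the subspace in
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Suppose that the inertia formula of \cite{LXGB} finds $n$ eigenvalues
$\lambda$ of the pencil on $W_J$ in $[\alpha,\beta]$, where $0<\alpha<\beta$
and $J\ge C(n+1)$. Put $\eps=C(n+1)/J$. Then the spectrum of $T$ in
$[1/\beta+\eps,1/\alpha-\eps]$ has total multiplicity at most $n$. Similarly,
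if $\lambda_J$ is the smallest positive discrete eigenvalue, the critical load
$\lambda_{\rm cr}=1/\max\spec T$ satisfies
\[
\frac{\lambda_J}{1+C\lambda_J/J}\le\lambda_{\rm cr}\le\lambda_J .
\]
\end{remark}

To exclude spurious eigenvalues we use the residual norm, as in
\cite{DP,CRH}. The next lemma shows that it can be evaluated on a second mesh
of polynomial size. Let $P'$ be the $a$-orthogonal projector onto
$W_{J'}^\circ$, where $J'=J^3$.

\begin{lemma}\label{lem:two}
If $J\ge C$ and $v\in W_J^\circ$, then $\|(I-P')Tv\|_a\le(C/J)\|v\|_a$.
\end{lemma}
\begin{proof}
Let $\|v\|_a=1$ and $u=Tv$. Use the maps $\Phi_s$ of the empty face, with
$|s|\le\eta=J^{-4}$.

\emph{The function $u$ is close to $Su$.} The map $\Phi_s$ multiplies each
chart coordinate $t_i$ by $1+O(\eta)$. By \eqref{eq:nodes}, this moves it by
at most $C\eta J^2$ times the side of its box. So $\Phi_{\pm s}$ moves at most
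a fraction $CJ^{-2}$ of each graded simplex out of that simplex. As $\nabla v$
is constant on simplices, $|v\circ\Phi_s-v|_1\le C/J$. By \eqref{eq:T} and
\eqref{eq:comm},
\[
a(u\circ\Phi_s-u,y)=g(v\circ\Phi_s-v,y)+O(\eta|y|_1)\qquad(y\in V).
\]
Taking $y=(u\circ\Phi_s-u)^\circ$ gives $\|u\circ\Phi_s-u\|_a\le C/J$, and
hence $\|Su-u\|_a\le C/J$.

\emph{The function $u$ is close to a Lipschitz function.} By
Lemma~\ref{lem:transfer} there are a level $l\le CJ$ and $\tilde v\in U_l$
with $|v-\tilde v|_1\le1/J$. Let $\tilde u$ be the $a$-orthogonal projection
of $u$ onto $U_{l+2J}^\circ$, and $w=u-\tilde u$. Let $\chi(j)$ equal $1$ for
$j\le l+J$, equal $0$ for $j\ge l+2J$, and be linear in between. Since
$a(w,\sum_j\chi(j)^2w_j)=0$, estimate \eqref{eq:cs} gives
\[
\|\chi w\|_a^2=-\frac12\sum_{i,j}(\chi(i)-\chi(j))^2a(w_i,w_j)
\le CJ^{-2}\|w\|_a^2 .
\]
Now, because $v\in V^\circ$,
\[
\|w\|_a^2=g(v,w)
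=g\big(v,(\chi w)^\circ\big)+g\big(v-\tilde v,(1-\chi)w\big)
+g\big(\tilde v,(1-\chi)w\big).
\]
The first two terms are at most $(C/J)\|w\|_a$. The last is at most
$C2^{-J/2}\|w\|_a$ by \eqref{eq:cs0}. Thus $|u-\tilde u|_1\le C/J$, and
$\|\nabla\tilde u\|_\infty\le e^{CJ}$ by the inverse inequality.

Finally, \eqref{eq:global} with $J'$ in place of $J$ gives
$|S\tilde u-I_{J'}S\tilde u|_1\le CJ^{-2}+e^{CJ}2^{-J^3/2}\le C/J$. Since $S$
is bounded in $|\cdot|_1$ on $V$, the three estimates show that
$\|u-(I_{J'}S\tilde u)^\circ\|_a\le C/J$.
\end{proof}

Let $K$ and $K_G$ be the matrices of $a$ and $g$ on $W_J$, and let $K'$ be the
matrix of $a$ on $W_{J'}$. Let $B$ be the rectangular matrix of $g$ with rows
indexed by the basis of $W_{J'}$ and columns by the basis of $W_J$. Let the
columns of $Y$ be the coefficient vectors of a basis of $W_J^\circ$. Define
$\widehat N_J(\sigma,r)$ as the number of non-positive eigenvalues of
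\begin{equation}\label{eq:Q}
Y^T\big(B^T(K')^\dagger B-2\sigma K_G+(\sigma^2-r^2)K\big)Y,
\end{equation}
where $\dagger$ denotes the pseudo-inverse.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $C$ such
that the following hold for $J\ge C$.
\begin{itemize}
\item[(i)] $\widehat N_J(\sigma,r)\le N(\sigma,r+C/J)$.
\item[(ii)] If $N(\sigma,r)\ge k$ and $J\ge Ck$, then
$\widehat N_J(\sigma,r+Ck/J)\ge k$.
\item[(iii)] The set
\[
\Lambda_J=\big\{\sigma\in J^{-1}\Z:\ |\sigma|\le C,\
\widehat N_J\big(\sigma,(C+1)/J\big)\ge1\big\}
\]
has Hausdorff distance at most $(2C+1)/J$ from $\spec T$. It can be computed
in a number of arithmetic operations and comparisons polynomial in $J$.
\end{itemize}
\end{theorem}
\begin{proof}
For $v\in W_J^\circ$ with coefficient vector $\mathbf v$, the vector
$B\mathbf v$ is orthogonal to the nullspace of $K'$. By \eqref{eq:T},
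$\mathbf v^TB^T(K')^\dagger B\mathbf v=\|P'Tv\|_a^2$. Hence \eqref{eq:Q}
represents the quadratic form
\[
\|(T-\sigma)v\|_a^2-\|(I-P')Tv\|_a^2-r^2\|v\|_a^2
\]
on $W_J^\circ$. Where this form is non-positive, Lemma~\ref{lem:two} gives
$\|(T-\sigma)v\|_a\le(r+C/J)\|v\|_a$. So (i) follows from \eqref{eq:minmax}.
With $r+Ck/J$ in place of $r$, the form is non-positive on the subspace of
Theorem~\ref{thm:main}, which proves (ii).

For (iii), take $C\ge\|T\|+1$. Each $\mu\in\spec T$ is within $1/(2J)$ of a
grid point $\sigma$. Then $N(\sigma,1/J)\ge1$, so $\sigma\in\Lambda_J$ by
(ii). Conversely, each point of $\Lambda_J$ is within $(2C+1)/J$ of the
spectrum by (i). The matrices have order $O(J^{9d})$. Their entries are
obtained from volumes of simplices and of intersections of two simplices. The
pseudo-inverse, the matrix $Y$ and the $O(J)$ inertias are computed by
elimination.
\end{proof}

\begin{remark}
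Parts (i) and (ii) also certify multiplicities. If $J\ge C(k+1)$ and
\[
\widehat N_J(\sigma,r)=\widehat N_J\big(\sigma,r+C(k+2)/J\big)=k,
\]
then $N(\sigma,r+C/J)=k$ exactly.
\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that Theorem~\ref{thm:count}(ii) is sharp in both $k$
and $h$. It uses the connection between Korn's inequality and holomorphic
functions on a sector \cite{Fried,HP,CCDL}. A logarithmic rate of similar
origin is known for the Hardy constant \cite{Hardy}. The second example lists
other pencils covered by the theory.

\begin{example}\label{ex:sharp}
Identify $\R^2$ with $\mathbb C$. Let $Q=\{|\arg z|<\pi/4\}$ and
$\Omega=Q\cap\{\re z<1\}$, clamped on the side $\re z=1$. Take
$a(u,u)=\|e(u)\|^2$ and the uniform compression $\mathsf S=-I$. For a complex
displacement $u$, extended by zero to $Q$,
\[
g(u,u)=2\|\partial u\|^2+2\|\bar\partial u\|^2,\qquad
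a(u,u)=2\|\re\partial u\|^2+2\|\bar\partial u\|^2 .
\]
We prove two claims:
\begin{itemize}
\item[(a)] $[8,11]\subset\ess T$;
\item[(b)] on a quasi-uniform mesh of size $h$, at most $C|\log h|$ discrete
eigenvalues $\mu$ lie in $[8,\infty)$.
\end{itemize}

We use the real inner product on $L^2(Q;\mathbb C)$. Let $P$ be the orthogonal
projector onto the holomorphic functions. Its nullspace is the closure of
$\partial C_c^\infty(Q)$. For $u_0\in C_c^\infty(Q)$ and any $y$ with
$\nabla y\in L^2$, integration by parts gives
\begin{equation}\label{eq:null}
(\partial u_0,\partial y)=(\bar\partial u_0,\bar\partial y).
\end{equation}
In particular, $\|(I-P)\partial y\|\le\|\bar\partial y\|$. Put
$\vartheta(\xi)=\xi/\sinh(\pi\xi/2)$, which decreases from $2/\pi$ to $0$ on
$[0,\infty)$. By the Fourier transform in $\log|z|$, the holomorphic $L^2$
functions on $Q$ are exactly
\[
f(z)=\frac1{\sqrt{2\pi}}\int_\R\beta(\xi)\,\vartheta(\xi)^{1/2}
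z^{{\rm i}\xi-1}\,d\xi,\qquad\beta\in L^2(\R),
\]
and
\begin{equation}\label{eq:mellin}
\|f\|^2=\int|\beta|^2,\qquad
2\|\re f\|^2=\|f\|^2+\re\int\vartheta(\xi)\beta(\xi)\beta(-\xi)\,d\xi .
\end{equation}

\emph{Proof of (a).} Let $\mu\in[8,11]$ and $t=2/\mu$. Then
$t=(1-\vartheta(\xi_0))/2$ for some $\xi_0>0$. By \eqref{eq:mellin}, the map
$f\mapsto P\re f$ acts as
$\beta(\xi)\mapsto\frac12\big(\beta(\xi)
+\vartheta(\xi)\overline{\beta(-\xi)}\big)$.
Choose $\beta(-\xi)=-\overline{\beta(\xi)}$ concentrated near $\pm\xi_0$, so
that $\|f\|=1$ and $\|P\re f-tf\|\le\eps$. Put
\[
\phi=-\frac{(I-P)\re f}{2(1-t)}=-\frac{\re f-tf}{2(1-t)}+O(\eps).
\]
Let $u=u_1+u_0$, where $u_1$ is a holomorphic primitive of $f$, and $u_0$ is a
$|\cdot|_1$-limit of functions in $C_c^\infty(Q)$ with $\partial u_0=\phi$.
Then $|u|_1\ge1$, and by \eqref{eq:null},
\[
\tfrac12(g-\mu a)(u,y)=\big(f+(2-\mu)\phi-\mu\re(f+\phi),\ \partial y\big).
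\]
Up to $O(\eps)$ we have $(2-\mu)\phi=t^{-1}\re f-f$ and
$\mu\re(f+\phi)=t^{-1}\re f$. So the right side is $O(\eps|y|_1)$. Subtract
from $u$ its mean on a large annulus, cut off there, and smooth. This
approximates $u$ in $|\cdot|_1$ by functions of $V_F$, where $F$ is the vertex
$0$. Hence $\rho_F=0$, and Lemma~\ref{lem:ess} gives (a).

\emph{Proof of (b).} Let $u\in V_h$ satisfy $g(u,u)=1\ge8a(u,u)$, and put
$f=P\partial u$. Since $\|\partial u-f\|\le\|\bar\partial u\|$,
\[
\|f\|^2\ge8\|\re\partial u\|^2+6\|\bar\partial u\|^2,\qquad
1\le2\|f\|^2+4\|\bar\partial u\|^2\le\tfrac83\|f\|^2 .
\]
It follows that
$\|\re f\|^2\le(\|\re\partial u\|+\|\bar\partial u\|)^2\le\frac7{24}\|f\|^2$.
By \eqref{eq:mellin}, $\int\vartheta|\beta|^2\ge\frac5{12}\|f\|^2$. As
$\vartheta\le1$ everywhere and $\vartheta\le\frac14$ for $|\xi|\ge2$,
\begin{equation}\label{eq:low}
\int_{-2}^2|\beta|^2\ge\tfrac16\|f\|^2\ge\tfrac1{16}.
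\end{equation}
On the other hand, for $|\xi|\le2$ the value $\beta(\xi)$ is a linear
functional of $u\in V_h$ with
\[
|\beta(\xi)|\le C\int_\Omega\frac{|\nabla u|}{|z|}
\le C|\log h|^{1/2}|u|_1 .
\]
Here we used the Cauchy--Schwarz inequality on $|z|>h$ and the inverse
inequality on $|z|<h$. The discrete eigenvectors can be chosen orthonormal for
$g(u,u)=|u|_1^2$. By Bessel's inequality, their values $|\beta(\xi)|^2$ sum to
at most $C|\log h|$. Integrating over $[-2,2]$ and using \eqref{eq:low} proves
(b).

Now let $1\le k\le|\log h|$, and divide $[8,11)$ into
$\lfloor C|\log h|/k\rfloor+1$ equal half-open intervals. By (b), one of them
contains fewer than $k$ discrete eigenvalues. Its midpoint $\sigma$ satisfies
\[
N_{V_h}(\sigma,ck/|\log h|)<k,\qquad\mbox{while}\qquad
N(\sigma,r)=\infty\ \mbox{ for every }r>0 .
\]
For this triangle, quasi-uniform meshes therefore need $\exp(c/\eps)$ unknowns
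to come within $\eps$ of every spectral point. By
Theorem~\ref{thm:count}(i), the graded meshes need $O(\eps^{-6})$.
\end{example}

\begin{example}
Let $\Gamma=\partial\Omega$ and $a(u,v)=(\nabla u,\nabla v)$. Then (A1) and
(A2) hold with $\mc Z=\{0\}$ and $\kappa=1$. For $m=d$ and
$g(u,v)=({\rm div}\,u,{\rm div}\,v)$, the spectrum of $T$ is the Cosserat
spectrum \cite{CCDL}. For $m=1$ and $g(u,v)=\int_D\nabla u\cdot\nabla v$,
where $D$ is a union of simplices of $\mc M_0$, it describes a sign-changing
transmission problem: a number $\mu\ne0$ lies in $\spec T$ exactly when the
problem with coefficient $1-1/\mu$ in $D$ and $1$ elsewhere is ill posed in
$H_0^1(\Omega)$. Theorem~\ref{thm:two} computes both spectra, including the
parts due to edges and vertices, in every dimension $d\ge2$.
\end{example}

\section{Concluding remark}\label{sec:conclusion}

For polyhedra with piecewise constant coefficients satisfying (A1) and (A2),
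an inertia count on a graded mesh validates the spectrum of the body, and the
whole spectrum is computable with a guaranteed error at polynomial cost. The
results are stated in exact arithmetic. The constants have not been evaluated
and the exponents have not been optimized, so we make no claim about the
efficiency of the scheme on industrial models. A prestress that is unbounded
at a corner lies outside the theory, because $g$ is then not a bounded form on
$H^1$.

\appendix

\section{A constructive multilevel decomposition}\label{app:multi}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Let $p_j$ be the Crouzeix--Raviart interpolant of $u$ on $\mc M_j$, that is,
the piecewise affine function with the same facet means as $u$. Its piecewise
gradient is $\Pi_j\nabla u$, where $\Pi_j$ is the $L^2$ projector onto
piecewise constants. Also $\|u-p_j\|\le C2^{-j}|u|_1$. The numbers
$\delta_i=\|(\Pi_i-\Pi_{i-1})\nabla u\|$ satisfy
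$\sum_{i\ge1}\delta_i^2\le|u|_1^2$.

On a simplex of $\mc M_{i-1}$, the difference $d_i=p_i-p_{i-1}$ is affine on
each of the $2^d$ children. It is continuous at the barycenters of their
common facets, and has mean zero on each facet of the parent. Its size is
therefore bounded by $C2^{-i}$ times its largest gradient on the children.
Hence $\|d_i\|\le C2^{-i}\delta_i$.

Let $[v]_j$ be the $L^2$ norm of the jumps of $v$ across the interior facets
of $\mc M_j$, together with its trace on $\Gamma$. For $i>j$, the inverse
trace inequality gives $[d_i]_j\le C2^{-i/2}\delta_i$. The jumps of $p_n$ have
mean zero on each facet of $\mc M_n$, so $[p_n]_j\le C2^{-n/2}|u|_1$. Writing
$p_j=p_n-\sum_{j<i\le n}d_i$ and letting $n\to\infty$, we obtain
\[
2^{j/2}[p_j]_j\le C\omega_j,\qquad
\omega_j=\sum_{i>j}2^{-(i-j)/2}\delta_i .
\]
By Young's inequality, $\sum_j\omega_j^2\le C|u|_1^2$.

Define $r_j\in U_j$ by averaging the values of $p_j$ at each vertex, and by
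zero at the vertices in $\Gamma$. The simplices at a vertex are connected
through facets, so the change of each nodal value is bounded by the jumps at
that vertex. Thus
\[
\|r_j-p_j\|\le C2^{-j/2}[p_j]_j\le C2^{-j}\omega_j,\qquad
\|\nabla r_j-\Pi_j\nabla u\|\le C\omega_j .
\]
In particular, $r_j\to u$ in $V$. Put $u_0=r_0$ and $u_j=r_j-r_{j-1}$. Then
$\ell_0(u)\le C|u|_1$ and $\ell_j(u)\le C(\omega_j+\omega_{j-1}+\delta_j)$,
which gives the bound on $\sum\ell_j(u)^2$. The construction is linear and
local.

Finally, let $v\in U_i$ and $j>i$. The coefficient of $p$ and the gradient
$\nabla v$ are constant on each $\tau\in\mc M_i$. Integration by parts on
these simplices and the inverse trace inequality on $\mc M_j$ give
\[
|p(v,y_j)|\le C\sum_\tau\|\nabla v\|_{\partial\tau}\|y_j\|_{\partial\tau}
\le C\,2^{i/2}|v|_1\,2^{j/2}\|y_j\| .
\]
This is \eqref{eq:cs0} for $i<j$. The case $i=j$ and \eqref{eq:cs} follow from
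the inverse inequality $|u_i|_1\le C\ell_i(u)$ and the symmetry of $p$.
\end{proof}

\end{document}
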